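# How Many Equilibria Does a Data Market Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers of complementary datasets can settle at many different equilibrium prices, which is a reason for platforms to mediate. We count these prices when the $n$ buyers are drawn independently from a distribution. A worst-case market has $n$ of them. We prove that the expected number is $O(n^{1/3})$ for every distribution whose minimum thresholds are bounded away from zero, uniformly in the number $m$ of sellers. A Pareto distribution attains this order. For smooth, light-tailed distributions, the count has an explicit limit. A unique stable equilibrium of the continuum market breaks into a random cluster of equilibria whose expected size tends to $1+(m-1)\rho$, where $\rho$ is the rate at which a platform fee is passed on to buyers. With exponential budgets and whole datasets, this limit is exactly $m$. We also identify the limit law of the cluster and of the revenue that a mediator can gain.

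## 1. Introduction

Many learning tasks need data from several owners at once, and each owner sets her own price. Kulkarni, Shahkar and Mehta (2026) model this with Leontief buyers who have budgets and minimum requirements. They show that equilibrium outcomes correspond to the sinks of a *graph-of-deviations*, and that the lowest sink is best for both revenue and welfare. In their experiments on random markets, decentralized pricing often ends at a different sink. They conclude that the platform should mediate.

Mediation matters only when there are several sinks, and in small markets this happens easily. Suppose two sellers face two buyers, with budgets \$1 and \$0.70, who each need both datasets in full. Prices of \$0.50 each form an equilibrium, and so do prices of \$0.35 each. In contrast, a continuum of buyers with uniform budgets supports only one equilibrium with trade. One might therefore expect multiplicity to disappear as the market grows. This raises our question:

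> *When buyers are drawn at random, how many sinks does the graph-of-deviations have, and how much can a platform gain by choosing among them?*

We answer it by (i) bounding the number of sinks with no smoothness assumption, and (ii) finding their limiting number and positions in smooth markets. Multiplicity does not disappear.

### 1.1. Model and Contributions

We use the homogeneous Leontief market of Kulkarni et al. (2026), with $m\ge2$ sellers and $n$ i.i.d. buyers. Both fractional and integral markets are covered. Let $N_n$ be the number of sinks. Thus equilibria that differ only in how sellers divide the same total price are counted once.

**Arbitrary distributions.**

- If every buyer needs at least a $\tau_0$ fraction of the full bundle, then $\mathbb EN_n\le Cn^{1/3}$, where $C$ depends only on $\tau_0$ (Theorem 3.3).
- The exponent is optimal for every $m$. For Pareto budgets we find the exact leading constant (Theorem 4.6).

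**Smooth distributions, with $m$ fixed.**

- Around a regular equilibrium of the continuum market, the rescaled sinks converge to a point process that depends on a single parameter (Theorem 4.2).
- Under a light-tail condition, $\mathbb EN_n\to\sum|1+(m-1)\rho|$. The sum runs over the continuum equilibria, and $\rho$ is the pass-through rate at each (Theorem 4.3).
- If that equilibrium is unique and stable, the relative revenue gap between the best and worst sinks, multiplied by $n^{1/3}$, has a nondegenerate limit law (Corollary 4.4).

**Techniques.** Convergence of demand does not control the count, since many sinks could merge into one limit point. Our main tool is a *block lemma* that rules this out. A sink nearly maximizes a certain score within its block of prices. Adding a few random buyers moves the true maximizer next to that sink while changing the law of the market only slightly. As there is only one maximizer, there can be few well-separated sinks. Two nearby sinks, in turn, almost determine the number of buyers above them, and so are unlikely.

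**Other Related Work.** Pricing of perfect complements goes back to Cournot (1838). Babaioff, Blumrosen and Nisan (2017) study two sellers facing a step demand. They give instances in which every demand level is an equilibrium, and instances with a linear gap between the best and worst equilibria. Chaudhury et al. (2026) study equilibrium pricing of substitutable data. We know of no earlier count of equilibria under sampled demand. Counts for games with independent payoffs (Rinott & Scarsini, 2000; McLennan, 2005) do not apply, since here one sample determines every payoff.

The closest result in spirit is due to Nutz, San Martin and Tan (2020). They compute the limiting expected number of $n$-player equilibria near a mean field equilibrium of a stopping game. Their equilibria are crossings of an empirical distribution function, as in Nair, Shepp and Klass (1986). Ours are fixed points of an empirical *maximizer*, which puts them in the cube-root regime of Chernoff (1964) and Kim and Pollard (1990). Our limit is built from the process of Groeneboom (1989). Counts of order $n^{1/3}$ are known for the pieces of isotonic estimators (Meyer & Woodroofe, 2000; Groeneboom, 2011). Our score is a linearization of the Cournot potential of Monderer and Shapley (1996), and adding random buyers is the sprinkling idea from percolation.

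## 2. Notation and Preliminaries

Buyer $i$ has a budget $b_i>0$ and a minimum threshold $\tau_i\in[\tau_0,1]$, where $\tau_0>0$. The pairs $(b_i,\tau_i)$ are i.i.d. Integral markets have $\tau_i=1$. We call $v_i=b_i/\tau_i$ the buyer's *cutoff*.

**Demand and revenue.** Seller $j$ has Leontief weight $w_j$ and price $p_j$. At weighted price $W=\sum_jw_jp_j$, buyer $i$ buys the fraction
$$\phi_i(W)=\min\{1,b_i/W\}\,\mathbf 1[W\le v_i]$$
of the bundle. Seller $j$ earns $w_jp_jD_n(W)$, where $D_n=\sum_i\phi_i$.

**Sinks.** Put $\theta=1-1/m$. When all $w_jp_j$ are equal, a seller's rivals together charge $\theta W$. So $W$ is a sink exactly when
$$D_n(W)>0\quad\text{and}\quad W\in\arg\max_{W'\ge0}\,(W'-\theta W)D_n(W').\tag{1}$$
Kulkarni et al. (2026, Claims 3.1 and 3.3, Theorem 3.6, Lemma 3.8) prove three facts. Every sink is a cutoff. A sink exists. The sinks are exactly the weighted prices of Nash equilibria with trade. By (1), total revenue $WD_n(W)$ strictly decreases from each sink to the next higher one. We write $N(I)$ for the number of sinks in a set $I$.

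**Groeneboom's process.** For a standard two-sided Brownian motion $B$, let $V(a)$ be the largest maximizer of $B(u)-(u-a)^2$. We use the following facts (Groeneboom, 1989; 2011, Theorem 2.2 and Lemma 2.3).

- For every $a$, the variable $V(a)-a$ has the same continuous, positive density $f$, called Chernoff's density.
- $V$ is a nondecreasing step function. Its number of jumps in a bounded interval has finite mean.

## 3. Arbitrary Distributions

*The proof omitted from this section is in Appendix A.*

### 3.1. Structural Results

The coordinate $x=m\ln W$ removes the dependence on $m$. Write $d_i(x)=\phi_i(e^{x/m})$ and $D=\sum_id_i$. Let $M[x,y)$ be the number of buyers with $x\le m\ln v_i<y$.

**Claim 3.1.** *If $x$ is a sink, then*
$$D(y)-D(x)\le(x-y)D(y)\quad\text{for all }y,\tag{2}$$
$$(y-x)D(y)\le D(x)-D(y)\le2M[x,y)\quad\text{for all }y>x.\tag{3}$$

*Proof.* Let $z=e^{(y-x)/m}-1$. Condition (1) says $mzD(y)\le D(x)-D(y)$. Since $mz\ge y-x$, this gives (2) and the first half of (3). Now let $y>x$. A buyer who is active at $y$ has $d_i(x)\le(1+z)d_i(y)$. Hence
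$$D(x)-D(y)\le M[x,y)+zD(y)\le M[x,y)+\frac{D(x)-D(y)}m.$$
Rearranging and using $m\ge2$ finishes the proof. □

**Lemma 3.2** (Block lemma). *Let $I$ be an interval of prices. Let $K\ge1$ and $K'$ be the expected numbers of cutoffs above $I$ and below $I$, respectively. Suppose $K'\ge K^{3/10}$, and suppose the expected number of cutoffs in $I$ is at most $L$, where $K^{3/5}\le L\le K^{2/3}$. Then*
$$\mathbb E\,(N(I)-1)^+\le C\left(\frac{L^{3/2}}K+K^{-1/300}\right),$$
*where $C$ depends only on $\tau_0$.*

**Implication.** A block of $K^{2/3}$ buyers holds $O(1)$ sinks in expectation. A much smaller block rarely holds two.

### 3.2. The Cube-Root Bound

A deterministic market can have $n$ sinks. Take $\tau_k=1$ and $b_k=k^{-1/m}$. Then (1) at $b_k$ reads $m(k/l)^{1/m}-m+1\le k/l$ for all $l$, which is Bernoulli's inequality. Sampling destroys most of these sinks.

**Theorem 3.3.** *For all $n$, all $m\ge2$ and every buyer distribution with $\tau\ge\tau_0$, we have $\mathbb EN_n\le Cn^{1/3}$, where $C$ depends only on $\tau_0$.*

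*Proof.* Assume $n\ge3$. Set $k_0=1$ and $k_{j+1}=\min\{k_j+k_j^{2/3},\,n-n^{3/10}\}$, stopping at the cap. Each uncapped step raises $k_j^{1/3}$ by at least an absolute constant, so there are $O(n^{1/3})$ steps. Choose prices $t_j$ with
$$n\Pr[v>t_j]\le k_j\le n\Pr[v\ge t_j].$$
A nonempty block $(t_{j+1},t_j)$ has $K\ge k_j$ and $K'\ge n^{3/10}$. It contains at most $k_{j+1}-k_j\le K^{2/3}$ cutoffs in expectation. By Lemma 3.2 it contributes $O(1)$ expected sinks. Each $t_j$ contributes at most one. The remaining prices contain at most $1+n^{3/10}$ cutoffs in expectation. □

*Remark* 3.4. The lower bound on $\tau$ cannot be dropped. Let $m=2$, draw $u_i$ uniformly from $[0,n]$, and set $b_i=e^{-u_i}$ and $\tau_i=e^{-2u_i}$. With probability bounded below, no other $u_k$ is within distance 1 of $u_i$. Given this, Markov's inequality gives a constant probability that the buyers with higher cutoffs have total budget at most $b_i$. Then $v_i$ is a sink: lower cutoffs are out of a seller's reach, and higher ones cannot pay her more. So $\mathbb EN_n=\Omega(n)$.

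## 4. Smooth Distributions

From now on, $m$ and the distribution are fixed, and $v$ is atomless with finite mean. Let $\bar D(W)=\mathbb E\phi_1(W)$. A *continuum equilibrium* is a price satisfying (1) with $\bar D$ in place of $D_n$. *Omitted proofs are in Appendix B.*

### 4.1. The Cluster of Equilibria

**Definition 4.1** (Regular equilibrium). A continuum equilibrium $W^*$ is *regular* if:

1. it is the unique maximizer of $(W-\theta W^*)\bar D(W)$;
2. near $W^*$, $v$ has a continuous positive density $g$, the function $\mathbb E[\tau^2\mid v=\cdot\,]$ is continuous, and $\bar D$ is $C^2$;
3. the curvature $\kappa=-W^*\bar D''(W^*)/\bar D'(W^*)$ satisfies $\kappa<2m$, which is a seller's strict second-order condition.

For such an equilibrium, put $\gamma=g(W^*)\,\mathbb E[\tau^2\mid v=W^*]$ and
$$\lambda=\frac{m-1}{2m-\kappa},\qquad \sigma^3=\frac{4\gamma\,(W^*)^2}{(2m-\kappa)^2\bar D'(W^*)^2},\qquad \Xi_\lambda=\{t\in\mathbb R:V(\lambda t)=t\}.$$
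Here $\lambda$ is the slope of the continuum best-response map. We call $W^*$ *stable* if $\lambda<1$.

**Theorem 4.2.** *Let $W^*$ be regular. The point process $\Xi^{(n)}=\{t:W^*+\sigma n^{-1/3}t\text{ is a sink}\}$ converges in distribution to $\Xi_\lambda$. For every compact interval $J$,*
$$\mathbb E|\Xi^{(n)}\cap J|\longrightarrow\mathbb E|\Xi_\lambda\cap J|=\int_Jf\big((1-\lambda)t\big)\,dt.$$

*Proof Sketch.* After rescaling, the best response to $t$ converges to $V(\lambda t)$. Sinks therefore accumulate exactly at the fixed points of this map. By the block lemma, each fixed point attracts only one sink. □

### 4.2. The Number of Equilibria

If the platform charges a fee $e$ per bundle, the continuum first-order condition becomes $m\bar D(W)+(W-e)\bar D'(W)=0$. When $\lambda\ne1$, its root moves at the *pass-through rate*
$$\rho=\frac{dW}{de}\Big|_{e=0}=\frac1{m+1-\kappa},\qquad\text{and}\qquad\frac1{1-\lambda}=1+(m-1)\rho.$$

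Let $\bar v\le\infty$ be the top of the support of $v$. Call $v$ *light-tailed* if, for every $\vartheta\in(0,1)$, $\Pr[v>\vartheta W]/\Pr[v>W]\to\infty$ as $W\uparrow\bar v$. Bounded, exponential and lognormal cutoffs all qualify.

**Theorem 4.3.** *Suppose $v$ is light-tailed and there are finitely many continuum equilibria, each regular with $\lambda\neq1$. Then*
$$\lim_{n\to\infty}\mathbb EN_n=\sum_{W^*}\big|1+(m-1)\rho(W^*)\big|.$$

*Proof Sketch.* The intensity in Theorem 4.2 has total mass $1/|1-\lambda|$. The block lemma and concentration bounds show that all other prices contribute nothing in the limit. □

Table 1 gives three examples. In each, a seller's continuum revenue is single-peaked in her price, so the first-order condition identifies a unique equilibrium. The last row is the buyer distribution in the synthetic experiments of Kulkarni et al. (2026).

*Table 1.* Markets with exactly one continuum equilibrium.

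| Buyers | $\bar D$ near $W^*$ | $W^*$ | $\kappa$ | $\lim\mathbb EN_n$ |
|---|---|---|---|---|
| $\tau=1$, $b\sim U[0,1]$ | $1-W$ | $\frac m{m+1}$ | $0$ | $\frac{2m}{m+1}$ |
| $\tau=1$, $b\sim\mathrm{Exp}(1)$ | $e^{-W}$ | $m$ | $m$ | $m$ |
| $\tau=\frac12$, $b\sim U[\frac12,1]$ | $\frac1W-\frac W4$ | $2\sqrt{\frac{m-1}{m+1}}$ | $\frac{m+1}m$ | $\frac{2m+1}{m+1}$ |

### 4.3. Best and Worst Equilibrium

**Corollary 4.4.** *In Theorem 4.3, suppose the continuum equilibrium $W^*$ is unique and stable. Then $N_n$ converges in distribution to $|\Xi_\lambda|$, and $\lim_n\Pr[N_n\ge2]>0$. The best and worst total revenues among equilibria with trade satisfy*
$$n^{1/3}\left(\frac{\mathrm{Rev}_{\rm best}}{\mathrm{Rev}_{\rm worst}}-1\right)\ \Rightarrow\ \frac{(m-1)\sigma}{W^*}\,\big(\max\Xi_\lambda-\min\Xi_\lambda\big).$$

*Remark* 4.5. Some tail condition is needed. Take $\tau=1$ and $\Pr[v>W]=(1+W)^{-\alpha}$ with $\alpha>m$. The only continuum equilibrium is $m/(\alpha-m)$. However, for the two highest cutoffs $v_{(1)}>v_{(2)}$, the ratio $(1+v_{(2)})/(1+v_{(1)})$ has distribution function $t^\alpha$. So $v_{(2)}\le\theta v_{(1)}$ with probability tending to $\theta^\alpha$. In that event $v_{(1)}$ is an extra sink, and it serves a single buyer.

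### 4.4. Tightness of the Cube-Root Bound

**Theorem 4.6.** *In the integral market with $\Pr[b>W]=W^{-m}$ for $W\ge1$,*
$$\mathbb EN_n\sim3f(0)\left(\frac{m-1}{2m}\right)^{2/3}n^{1/3}.$$

### 4.5. Practical Insight

> A large market need not have a unique equilibrium. In the setting of Corollary 4.4, however, choosing among equilibria changes revenue by a relative amount of order only $n^{-1/3}$. With heavy-tailed budgets, the choice can decide whether more than one buyer is served.

## 5. Discussion

Sampling reduces the largest possible expected number of equilibria from $n$ to order $n^{1/3}$, but it does not restore uniqueness. Theorem 3.3 is uniform in $m$, whereas our limit theorems fix $m$. They therefore do not predict the numerical results of Kulkarni et al. (2026), who take $m=n=100$. The limit in that joint regime remains open, as does an explicit formula for the distribution of $|\Xi_\lambda|$.

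## Impact Statement

This work is theoretical. It may help a platform judge when price recommendations are worth making, within an idealized model of perfectly complementary data.

## A. Appendix for Section 3

*Proof of Lemma 3.2.* Constants depend only on $\tau_0$. Since $\mathbb EN(I)\le K^{2/3}$, we may assume that $K$ is large. We work in the coordinate $x=m\ln W$.

Let $M$ and $Z$ be the numbers of buyers inside and above $I$. Call a probability *negligible* if it is $O(K^{-10})$. Since $N(I)\le M$ and $\mathbb EM^2\le2L^2$, Cauchy–Schwarz lets us discard events of negligible probability. By Chernoff bounds, this includes the failure of
$$M\le2L,\qquad|Z-K|\le L.\tag{4}$$

**Step 1: Shortening the block.** Let $\beta=\sup I$. Under (4), $D(\beta)\ge\tau_0K/2$. By (3), every sink in $I$ is then within $8L/(\tau_0K)$ of $\beta$. Replace $I$ by its part within this distance of $\beta$. This keeps $K$, preserves the hypotheses, and makes the length of $I$ at most 1. From here on, $M$ and $K'$ refer to the shortened interval.

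**Step 2: Sinks nearly maximize a score.** Let $\ell\le L$ be the expected number of inside buyers, and assume $\ell>0$. Generate each inside buyer from a uniform *label* $u_i\in(0,\ell)$. Her cutoff is $x(u_i)$, where $x(\cdot)$ is the nondecreasing quantile map. Her $\tau_i$ is drawn from its conditional law. This construction allows atoms.

Generate the buyers above $I$ as the first $Z$ terms of an infinite i.i.d. sequence that is independent of $Z$ and of the inside buyers. We condition on this sequence throughout. Let $G$ be the total demand of its first $\lceil K-L\rceil$ terms, and put $a=G(\beta)+(8/\tau_0+4)L$.

Up to its cutoff, each $d_i$ is nonincreasing and 1-Lipschitz. At the cutoff it equals $\tau_i$. So under (4), for $x\in I$,
$$\frac{\tau_0K}2\le G(\beta)\le D(x)\le a,\qquad D(x)=G(x)+\sum_{i\text{ inside}}\tau_i\mathbf 1[x\le x(u_i)]+Q(x),$$
where $Q$ is nonincreasing and $4L$-Lipschitz. Define the *score*
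$$Y(u)=G(x(u))+a\,x(u)+\sum_{i:\,u_i\ge u}\tau_i,\qquad u\in(0,\ell).$$
The score is a function of the inside buyers alone. It does not involve $Z$.

Represent each distinct inside cutoff by the smallest label of a buyer who has it. Let $u$ represent a sink $x$. For any $u'\in(0,\ell)$ and $y=x(u')$, inequality (2) gives
$$Y(u')-Y(u)\le(y-x)(a-D(y))+Q(x)-Q(y).$$
If $u'<u$, the right side is at most 0. If $u'>u$, it is at most $CL(y-x)$, which by (3) is at most $C'(L/K)M[x,y)$. Here $M[x,y)$ is at most the number of labels in $[u,u')$.

Cut $(0,\ell)$ into consecutive *cells* of length $s=\lceil K^{1/50}\rceil$, the last possibly shorter. Except with negligible probability,
$$\text{every cell contains at most }2s\text{ labels}.\tag{5}$$
Let $Y_j$ be the supremum of $Y$ on cell $j$, and put $\varepsilon=4C'L/K$. Call cell $j$ a *candidate* if
$$Y_k\le Y_j\ \text{ for all }k<j,\qquad Y_k\le Y_j+\varepsilon s(k-j)\ \text{ for all }k>j.$$
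Under (4) and (5), every sink is represented in a candidate cell.

**Step 3: There are few separated candidates.** Let $T$ be the largest size of a set of candidates whose indices differ pairwise by at least $s$. Let $j^*$ be the last index maximizing $Y_j$. This cell is a candidate, so $T\ge1$ always. We claim that
$$\mathbb E(T-1)\le C\big(L^{3/2}/K+s^{-1/6}\big).\tag{6}$$

It suffices to prove (6) when the labels form a unit-rate Poisson process. Indeed, the true law of the inside buyers has density
$$\frac{\Pr[\mathrm{Poi}(n-\ell)=n-M]}{\Pr[\mathrm{Poi}(n)=n]}$$
with respect to the Poisson law. This density is bounded by an absolute constant because $\ell\le n/2$, and $T-1$ is nonnegative.

Let $M_k$ and $s_k$ be the number of labels in cell $k$ and its length. Put $\delta=2\varepsilon/\tau_0$ and
$$\Lambda_q=\prod_{k>q}(1+\delta)^{M_k}e^{-\delta s_k},\qquad\Lambda^*=\max_q\Lambda_q\ge1.$$
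As $q$ decreases, $\Lambda_q$ is a martingale with mean 1 and second moment at most $e^{\delta^2L}$. Since $\delta^2L\le CL^3/K^2\le C$, Doob's inequality gives
$$\mathbb E\Lambda^*\le1+2\big(e^{\delta^2L}-1\big)^{1/2}\le1+CL^{3/2}/K.$$

Let $E_q$ be the event that some cell $j$ with $q-s<j<q$ is a candidate. Let $F_q$ be the event $q-s<j^*\le q$. We show that
$$\Pr[E_q]\le e^{s^{-1/6}}\,\mathbb E[\Lambda^*\mathbf 1_{F_q}]+O(K^{-10}).\tag{7}$$
Every candidate $j$ satisfies $j\le j^*$. So if no cell follows $q$, then $E_q\subseteq F_q$ and (7) holds.

Otherwise, add independent Poisson buyers at rate $s^{-5/6}$ in cell $q$ and at rate $\delta$ in all later cells. For $k>q$, the number added in cells $q,\dots,k-1$ has mean $s^{1/6}+\delta s(k-q-1)$. Except with negligible probability, all these numbers are at least half their means.

Suppose this holds, and suppose that some $j\in(q-s,q)$ was a candidate before the addition. The differences $Y_j-Y_k$ with $k<j$ do not change. For $k>q$, the difference $Y_j-Y_k$ grows by at least
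$$\tfrac12\tau_0s^{1/6}+\varepsilon s(k-q-1)>\varepsilon s(k-j),$$
because $\varepsilon s^2\to0$ as $K\to\infty$. Hence $F_q$ holds after the addition.

Relative to the original law, the enlarged process has density $(1+s^{-5/6})^{M_q}e^{-s^{1/6}}\Lambda_q$. Under the enlarged law, $M_q\le s+s^{2/3}$ except with negligible probability. On that event the density is at most $e^{s^{-1/6}}\Lambda^*$. This proves (7).

As $q$ runs over one residue class modulo $s$, the events $F_q$ are disjoint. Summing (7) over all $s$ classes gives
$$\sum_q\Pr[E_q]\le s\,e^{s^{-1/6}}\,\mathbb E\Lambda^*+O(K^{-9}).$$
On the other hand, $T$ separated candidates trigger $(s-1)T$ distinct events $E_q$. Dividing by $s-1$ gives (6). In particular, $\mathbb ET\le C$.

**Step 4: Nearby sinks are rare.** Condition on inside buyers that satisfy $M\le2L$ and (5). Call distinct cutoffs $x<y$ a *close pair* if $x$ is represented in a candidate cell and $y$ is represented fewer than $s$ cells later. There are at most $sT$ candidates, hence at most $4s^4T$ close pairs. Each has $M[x,y)\le2s^2$.

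Fix a close pair. Let $\Phi(z)$ be the value of $D(x)-(1+y-x)D(y)$ when $Z=z$. If both $x$ and $y$ are sinks, then (2) at each of them, together with (3), gives
$$0\le\Phi(Z)\le(y-x)\big(D(x)-D(y)\big)\le4s^2(y-x).$$
Since $y-x\le1$, one more buyer $i$ above $I$ changes $\Phi$ by
$$d_i(x)-(1+y-x)d_i(y)\le d_i(y)\big(e^{(y-x)/2}-1-(y-x)\big)\le-\tfrac14\tau_0(y-x).$$
So at most $Cs^2$ values of $Z$ make both cutoffs sinks.

Conditionally, $Z$ is binomial with parameters $n-M$ and $K/(K+K')$. Its variance is at least $\min\{K,K'\}/4\ge K^{3/10}/4$. Each value therefore has probability at most $CK^{-3/20}$. The expected number of close pairs of sinks is thus at most
$$Cs^6K^{-3/20}\,\mathbb ET\le CK^{-3/100}.$$

Under (4) and (5), deleting the lower member of every close pair of sinks leaves at most $T$ sinks. Combining this with (6) and $s^{-1/6}\le K^{-1/300}$ proves the lemma. □

## B. Appendix for Section 4

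### B.1. Additional Notation and Preliminaries

Constants may now depend on $m$ and on the distribution. Fix a regular $W^*$, and write $\bar D'$ for $\bar D'(W^*)$. The first-order condition gives $\bar D'=-m\bar D(W^*)/W^*<0$. Put
$$r=\sigma n^{-1/3},\qquad\Delta_n=D_n/n-\bar D,\qquad\pi_n(W,c)=(W-c)D_n(W)/n,\qquad\pi(W,c)=(W-c)\bar D(W).$$
Define
$$\omega_n(h)=\sup_{|W-W^*|\le h}|\Delta_n(W)-\Delta_n(W^*)|+h|\Delta_n(W^*)|.$$
For bounded $c$, and for $W,W'$ within a small distance $h$ of $W^*$,
$$\big|[\pi_n(W',c)-\pi_n(W,c)]-[\pi(W',c)-\pi(W,c)]\big|\le C\omega_n(h).\tag{8}$$

**Claim B.1.** *There is $h_0>0$ such that $\|\omega_n(h)\|_{L^k}\le C_k\sqrt{h/n}$ for all $k\ge2$ and $1/n\le h\le h_0$. Moreover, $\sqrt{n/(\gamma r)}\,[\Delta_n(W^*+ru)-\Delta_n(W^*)]$ converges in distribution to $B(u)$, locally uniformly in $u$.*

*Proof.* Write $\phi_i(W)=\tau_i\mathbf 1[W\le v_i]+\psi_i(W)$, where $\psi_i(W)=(\min\{1,b_i/W\}-\tau_i)^+$. The $\psi_i$ are uniformly Lipschitz near $W^*$.

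A centered average of $n$ bounded i.i.d. variables has $L^k$ norm $O(n^{-1/2})$. Apply this to $\psi_i'(W)$ and integrate over $W$. The $\psi_i$ then contribute $O(hn^{-1/2})$ to $\|\omega_n(h)\|_{L^k}$. The term $h|\Delta_n(W^*)|$ has the same order. Both are $o(\sqrt{h/n})$ as $h\to0$.

For the indicator part, symmetrize and condition on the sample. The supremum becomes a maximum of randomly signed partial sums over the $S$ buyers with $|v_i-W^*|\le h$. The Lévy and Khintchine inequalities bound its $L^k$ norm by $C_k\|\sqrt S\|_{L^k}/n\le C_k'\sqrt{h/n}$.

Finally, $r^{-1}\mathbb E[\tau^2;\,v\in W^*+rJ]\to\gamma|J|$ for each bounded interval $J$, and $nr\to\infty$. The functional central limit theorem for classes changing with $n$ (van der Vaart & Wellner, 1996, Theorem 2.11.22) applies to the VC classes $\{r^{-1/2}\tau\mathbf 1[v\in W^*+rJ]\}$, with $J$ ranging over the subintervals of a compact set. It gives the Brownian limit. □

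Let $X(u)=B(u)-u^2$, so that $V(a)$ maximizes $X(u)+2au$.

**Claim B.2.** *Almost surely, every $t$ that maximizes $u\mapsto X(u)+2\lambda tu$ is its only maximizer. For such $t$, we have $V(\lambda t')=t$ for all $t'$ near $t$.*

*Proof.* It suffices to prove uniqueness for maximization over $[-R,R]$, for each integer $R$.

Almost surely no slope $a$ gives $X(u)+2au$ three maximizers. To see this, take three disjoint closed rational intervals in increasing order. Exactly one $a$ equates the maxima over the first two. The independent Gaussian increment across the gap before the third makes a further tie a null event.

Only countably many slopes give two maximizers, because the maximum is convex in $a$. So there are countably many pairs $(a,t)$ in which $t$ is a non-unique maximizer at slope $a$. The path $X(u)+2zu$ violates the claim only if $z=a-\lambda t$ for such a pair. By Fubini, a violation has probability zero for almost every $z$. By the Cameron–Martin theorem on $[-R,R]$, it has probability zero for $z=0$.

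Uniqueness makes $V$ continuous at $\lambda t$. A step function is locally constant at its points of continuity. □

### B.2. Missing Proofs of Section 4.1

*Proof of Theorem 4.2.* **The intensity.** Cut $J$ into intervals $[t_k,t_k+\eta)$, and let $S_\eta$ count those with $V(\lambda t_k)\in[t_k,t_k+\eta)$. Then $S_\eta$ is at most the number of values of $V$ on $\lambda J$, which has finite mean.

By Claim B.2, a value counted for arbitrarily small $\eta$ lies in $\Xi_\lambda$. Conversely, each point of $\Xi_\lambda$ interior to $J$ is counted exactly once for small $\eta$. Any fixed point of the line lies in $\Xi_\lambda$ with probability zero. Dominated convergence now gives
$$\mathbb E|\Xi_\lambda\cap J|=\lim_{\eta\to0}\sum_k\int_0^\eta f\big((1-\lambda)t_k+z\big)\,dz=\int_Jf\big((1-\lambda)t\big)\,dt.$$

**Rescaled best responses.** Let $A=(2m-\kappa)|\bar D'|/(2m)$. Then
$$\pi(W,\theta W^*)-\pi(W^*,\theta W^*)=-(A+o(1))(W-W^*)^2\quad\text{as }W\to W^*.$$
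Define
$$X_n(u)=\frac{\pi_n(W^*+ru,\theta W^*)-\pi_n(W^*,\theta W^*)}{Ar^2},\qquad H_n(u)=\frac{D_n(W^*+ru)-D_n(W^*)}{nr\bar D'}.$$
The definition of $\sigma$ says that $(W^*/m)\sqrt{\gamma r/n}=Ar^2$. So Claim B.1 gives $X_n\Rightarrow X$ and $H_n(u)\to u$ in probability, both locally uniformly.

Since $2A\lambda=\theta|\bar D'|$, a seller whose rivals charge $\theta(W^*+rt)$ picks the total price $W^*+ru$ that maximizes
$$X_n(u)+2\lambda tH_n(u).$$
Let $V_n(t)$ be the largest maximizer. Adding the two optimality inequalities shows that, for $t<t'$, every maximizer for $t$ is at most every maximizer for $t'$, as long as both give positive revenue. This is the monotonicity used by Babaioff et al. (2017).

For fixed $t$, the sequence $V_n(t)$ is tight. First, $\pi_n(\cdot,\theta(W^*+rt))$ converges uniformly to $\pi(\cdot,\theta W^*)$. This follows from the law of large numbers, the monotonicity of $D_n$, and the bound $WD_n(W)\le\sum_iv_i\mathbf 1[v_i\ge W]$ with $\mathbb Ev<\infty$. The limit is continuous, vanishes at infinity, and has the unique maximizer $W^*$. Hence best responses tend to $W^*$.

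Next, take a small $h\ge C(1+|t|)r$. Every price with $h\le|W-W^*|\le2h$ earns at least $Ah^2/2$ less than $W^*$ under $\pi(\cdot,\theta(W^*+rt))$. By (8) and Claim B.1, this shell contains a best response with probability at most $C/(nh^3)$. Summing over dyadic $h$ proves tightness.

**Locating the sinks.** It suffices to argue along subsequences. By Skorokhod's representation, we may assume that almost surely $(X_n,H_n)$ converges locally uniformly and $V_n(k)$ is eventually bounded for every integer $k$. Monotonicity then bounds the maximizers uniformly for $t$ in compact sets.

Every finite limit $t$ of points of $\Xi^{(n)}$ maximizes $X(u)+2\lambda tu$. By Claim B.2 it lies in $\Xi_\lambda$.

Conversely, let $t\in\Xi_\lambda$. For small $\eta$, Claim B.2 gives $V_n(t\pm\eta)\to t$. So the nondecreasing map $V_n$ eventually sends $[t-\eta,t+\eta]$ into itself. By Tarski's theorem it has a fixed point there, and this point lies in $\Xi^{(n)}$.

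**Counting the sinks.** Cut $J$ into intervals of small length $\eta$. Let $O_n^\eta$ and $O^\eta$ count those that meet $\Xi^{(n)}$ and $\Xi_\lambda$, respectively. We have shown that $O_n^\eta\to O^\eta$ almost surely. These counts are bounded, so the convergence also holds in $L^1$.

Apply Lemma 3.2 to each interval, with $K,K'=\Theta(n)$ and $L=C\eta n^{2/3}$. This gives
$$\limsup_n\mathbb E\big(|\Xi^{(n)}\cap J|-O_n^\eta\big)\le C\,\frac{|J|}\eta\,\eta^{3/2}.$$
As $\eta\to0$, the right side vanishes and $O^\eta\to|\Xi_\lambda\cap J|$ in $L^1$. Hence $|\Xi^{(n)}\cap J|\to|\Xi_\lambda\cap J|$ in $L^1$ for every $J$, on the same probability space. Both assertions follow. □

### B.3. Missing Proofs of Sections 4.2–4.4

*Proof of Theorem 4.3.* By Theorem 4.2, the expected number of sinks within $R_0r$ of $W^*$ tends to $\int_{-R_0}^{R_0}f((1-\lambda)t)\,dt$. This tends to $1/|1-\lambda|$ as $R_0\to\infty$. We bound the remaining sinks in three ranges.

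**Case 1: Prices near a continuum equilibrium.** The derivative of $\pi(\cdot,\theta W)$ at $W$ is $\Psi(W)=\bar D(W)+W\bar D'(W)/m$. We have $\Psi(W^*)=0$ and $\Psi'(W^*)=(m+1-\kappa)\bar D'/m\neq0$.

So for small $h$ and $h\le|W-W^*|\le2h$, some deviation of size at most $h$ raises $\pi(\cdot,\theta W)$ by at least $ch^2$. By (8), a sink in this shell forces $\omega_n(3h)\ge c'h^2$. Write $h=Rr$, with $R\ge R_0$ and $R_0$ large. By Claim B.1, the shell contains a sink with probability at most $C_kR^{-k}$, for every $k$.

If $R>n^{1/3000}$, the expected number of sinks in the shell is at most $nC_kR^{-k}\le C/R$ for a suitable $k$.

Otherwise, cut the shell into $O(R^5)$ intervals of length at most $R^{-4}r$. Lemma 3.2 applies to each with $L=CR^{-4}n^{2/3}$. Using $N=\mathbf 1[N\ge1]+(N-1)^+$, the expected number of sinks is at most
$$CR^5\big(R^{-6}+R^{-6}+n^{-1/300}\big)\le C'/R.$$
Now sum over dyadic $R\ge R_0$. A fixed small neighborhood of $W^*$ holds at most $C/R_0$ expected sinks outside the central window.

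**Case 2: Very high prices.** Let $\vartheta=1-1/(2m)$, and condition on $v_i=W$. Let $U$ and $U'$ count the other cutoffs in $[W,\infty)$ and $[\vartheta W,W)$. Let $q$ and $q'$ be the probabilities of these two ranges.

If $W$ is a sink, then (1) with $W'=\vartheta W$ gives $D_n(\vartheta W)\le2D_n(W)$. Hence $\tau_0U'\le2(U+1)$. The probability of this is at most
$$\mathbb E\,e^{U+1-\tau_0U'/2}\le\exp\Big(1+(n-1)\big[(e-1)q-(1-e^{-\tau_0/2})q'\big]\Big).$$
Fix any $\Gamma>0$. By the light-tail condition, there is $W_0<\bar v$ such that this bound is at most $e^{1-\Gamma(n-1)q}$ for all $W\in(W_0,\bar v)$. Since $v$ is atomless, $q$ is uniform on $[0,1]$ when $W=v_i$. Therefore, for $n\ge2$,
$$\mathbb EN((W_0,\infty))\le n\int_0^1e^{1-\Gamma(n-1)q}\,dq\le2e/\Gamma.$$

**Case 3: All other prices.** Remove the open neighborhoods of Case 1 from $[0,W_0]$. At every remaining $W$, including $0$, some deviation $W'$ is strictly profitable in the continuum market. By continuity, $W$ has a neighborhood $[W_1,W_2]$ in $[0,\infty)$ with
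$$(W'-\theta W_2)\bar D(W')>W_2\bar D(W_1)/m.$$
By Hoeffding's inequality, the same holds for $D_n$ with probability $1-e^{-\Omega(n)}$. It then excludes all sinks in $[W_1,W_2]$. Compactness and $N_n\le n$ show that this range contributes $o(1)$.

Let $n\to\infty$, and then let $R_0,\Gamma\to\infty$. The limit is $\sum1/|1-\lambda|=\sum|1+(m-1)\rho|$. □

*Proof of Corollary 4.4.* The preceding proof shows that
$$\lim_{R_0\to\infty}\limsup_n\Pr\big[\Xi^{(n)}\not\subseteq[-R_0,R_0]\big]=0.$$
By Theorem 4.2, the size, minimum and maximum of $\Xi^{(n)}$ therefore converge jointly to those of $\Xi_\lambda$. The limit set is nonempty because $N_n\ge1$. Its mean size is $1/(1-\lambda)>1$, so it has at least two points with positive probability.

Since $H_n(t)\to t$ and $\bar D'/\bar D(W^*)=-m/W^*$, we have, locally uniformly in $t$,
$$\frac{(W^*+rt)\,D_n(W^*+rt)}{W^*D_n(W^*)}=1-\frac{(m-1)rt}{W^*}+o_P(r).$$
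Evaluating this at the lowest and highest sinks gives the revenue limit. □

*Proof of Theorem 4.6.* For every $W>1$, the function $(W'-\theta W)\min\{1,(W')^{-m}\}$ has the unique maximizer $W'=W$. So every $W>1$ is a regular equilibrium, with
$$\kappa=m+1,\qquad\lambda=1,\qquad\sigma(W)^3=\frac{4W^{m+3}}{m(m-1)^2}.$$
By Theorem 4.2, $\mathbb EN([W,W+n^{-1/3}])\to f(0)/\sigma(W)$.

For $W$ in a compact subset of $(1,\infty)$, such a window is covered by a bounded number of blocks to which Lemma 3.2 applies. These expectations are therefore uniformly bounded. Each sink lies in the window for a set of $W$ of length $n^{-1/3}$. Integrating over $W$ and using dominated convergence gives, for $1<W_1<W_2$,
$$n^{-1/3}\,\mathbb EN([W_1,W_2])\to f(0)\int_{W_1}^{W_2}\frac{dW}{\sigma(W)}.$$

The prices with $W^{-m}\notin[\delta,1-\delta]$ meet $O(1+(\delta n)^{1/3})$ of the blocks in the proof of Theorem 3.3. They hold $O((\delta n)^{1/3}+n^{3/10})$ sinks in expectation. Letting $n\to\infty$ and then $\delta\to0$,
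$$n^{-1/3}\,\mathbb EN_n\to f(0)\left(\frac{m(m-1)^2}4\right)^{1/3}\int_1^\infty W^{-1-m/3}\,dW=3f(0)\left(\frac{m-1}{2m}\right)^{2/3}.\qquad\square$$
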